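# The Optimal Rate of Time-Inhomogeneous Preconditioned Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falk, Nagler, Habring and Pock study Langevin dynamics with a preconditioner satisfying $\beta_l I\preceq B(t,x)\preceq\beta_u I$. We ask for the best convergence rate that these bounds permit when one preconditioner must serve all initial laws. For the standard Gaussian in dimension $d\ge2$, the rate is $\beta_u$ if $\beta_u\le2\beta_l$. If $\beta_u>2\beta_l$, it is infinite: a smooth preconditioner gives superexponential convergence. This is a case of an exact spectral formula, which we prove for a class of Gaussians and for large ensembles of chains with any smooth log-Sobolev target. For a single chain, every such target in dimension $d\ge2$ admits superexponential convergence once $\beta_u/\beta_l$ is large enough. In dimension one, nothing improves on $B\equiv\beta_u$.

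## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$ with density $p\propto e^{-\Psi}$. Falk et al. [1] propose to sample from it using

$$dX_t=[-B(t,X_t)\nabla\Psi(X_t)+\operatorname{div}B(t,X_t)]\,dt+\sqrt2\,B^{1/2}(t,X_t)\,dW_t,\tag{1}$$

where $B$ is symmetric and

$$\beta_l I\preceq B(t,x)\preceq\beta_u I.\tag{2}$$

They bound the speed of convergence by the log-Sobolev constants of the frozen generators. This bound is best for $B\equiv\beta_uI$, which also maximizes every eigenvalue and the entropy dissipation at every law. Any other choice in (2) slows the diffusion down somewhere.

Is $\beta_uI$ actually the fastest choice, and if not, what is the optimal rate? The answer depends on how the ratio $\kappa=\beta_u/\beta_l$ compares with the ratios of consecutive eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the unpreconditioned dynamics.

**Contributions.**

- If $\lambda_{k+1}\ge\kappa\lambda_k$, the rate is at most $\beta_u(\lambda_1+\dots+\lambda_k)/k$.
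- This value is attained if each earlier gap in the spectrum can be closed by a static preconditioner. If all gaps can be closed, the rate is infinite.
- The two bounds match, for every $\kappa$, for a class of Gaussians and for large ensembles.
- In dimension $d\ge2$, every target under consideration has infinite rate at some finite $\kappa$. In dimension one no acceleration is possible.

**Outline.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives examples. The proofs are in Appendix A.

## 2 Related work

**Static acceleration.** The spectral gap is optimized over position-dependent preconditioners in [2, 3], under integral constraints. For Gaussians, the best nonreversible linear drift achieves the mean of the precision eigenvalues [4]. All these rates are finite.

**Time-dependent reversible dynamics.** Omitting updates can speed up a Markov chain [5], although not for monotone spin systems started from the top state [6]. The closest work in its question is that of Wang and Lu [7]. On finite reversible networks, they derive optimality conditions and compute schedules that beat the maximal conductances, for a fixed initial law and terminal time. We determine optimal rates uniformly over the initial law.

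**Superexponential decay.** Parabolic equations with a particular solution that decays superexponentially, or even vanishes, are constructed in [8, 9, 10]. Such decay of all solutions is known for abstract equations [11] and for reaction–diffusion–advection systems [12]. We know of no earlier example for all solutions of a scalar, symmetric, uniformly parabolic equation in divergence form, and of no sharp threshold in the ellipticity ratio.

**Sources of the methods.** The quadratic cone in Appendix A.1 comes from inertial manifold theory [13]. Equalizing singular values through exterior powers is due to Bochi and Viana [14] and Bochi and Morris [15]. The latter is the closest work in its method. It allows arbitrary small perturbations of finite matrices, whereas we must stay within (1)–(2). Detecting eigenvalue crossings by sign changes goes back to [16], and our characteristic-class obstruction is of the kind used in [17].

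## 3 Theoretical results

### 3.1 Notation and preliminaries

We use the smoothness and log-Sobolev hypotheses of [1] throughout.

**Assumption 1.** The potential $\Psi$ is $C^2$ with Lipschitz gradient, and $\pi$ satisfies a log-Sobolev inequality. Moreover, $0<\beta_l<\beta_u$.

Let $H$ be the real space of mean-zero functions in $L^2(\pi)$, and let $H^1=H\cap H^1(\pi)$. For a matrix field $B(x)$, put

$$\mathcal E_B(f,g)=\int\nabla f\cdot B\nabla g\,d\pi.$$

If $B$ is bounded and uniformly positive definite, the associated operator $A_B$ on $H$ has eigenvalues $0<\lambda_1(B)\le\lambda_2(B)\le\cdots\to\infty$, counted with multiplicity (Lemma 1). Write $\lambda_k=\lambda_k(I)$, with orthonormal eigenfunctions $\phi_k$, and

$$\bar\lambda_k=\frac{\lambda_1+\dots+\lambda_k}{k},\qquad\bar\lambda_\infty=\infty.$$

A *schedule* is a measurable symmetric field $B(t,x)$ satisfying (2). It is *regular* if it is smooth and $|\partial_t^i\nabla_x^jB|\le C_{ij}(1+|x|)^j$ for all $i,j$, uniformly in $t$. Regular schedules meet the continuity requirements of [1]. For them, the Fokker–Planck equation for $\mu_t=\operatorname{law}(X_t)$, written for $u_t=d\mu_t/d\pi-1$, is

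$$\frac{d}{dt}\langle u_t,g\rangle=-\mathcal E_{B(t)}(u_t,g),\qquad g\in H^1.\tag{3}$$

For other schedules we take (3) as the definition of the dynamics. It has a unique energy solution $u_t=U_tu_0$, and $\|U_t\|\le1$. In particular,

$$\operatorname{KL}(\mu_t|\pi)\le\chi^2(\mu_t|\pi)\le\|U_t\|^2\chi^2(\mu_0|\pi).$$

The *optimal rate* is

$$r(\pi)=\sup_B\ \liminf_{t\to\infty}\Big(-\frac1t\log\|U_t\|\Big),$$

where the supremum runs over all schedules. The best time-independent schedule has rate $\beta_u\lambda_1$.

### 3.2 Main results

The first result limits the speed of every schedule.

**Theorem 1 (Speed limit).** If $\lambda_{k+1}\ge\kappa\lambda_k$, then every schedule satisfies

$$\|U_t\|\ge e^{-\beta_u\bar\lambda_kt}\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix A.1.

For the converse we need a property of static preconditioners.

**Definition 1.** Gap $k$ is *closable* if there are $\eta>0$ and a locally Lipschitz symmetric field $B_k(x)$ such that

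$$(\beta_l+\eta)I\preceq B_k\preceq(\beta_u-\eta)I,\qquad\lambda_k(B_k)=\lambda_{k+1}(B_k).$$

**Theorem 2 (Acceleration).** Let $K\in\{1,2,\dots,\infty\}$. If every gap $k<K$ is closable, then some schedule satisfies

$$\liminf_{t\to\infty}\Big(-\frac1t\log\|U_t\|\Big)\ge\beta_u\bar\lambda_K.$$

It can be chosen regular if the $B_k$ are smooth with $|\nabla^jB_k|\le C_j(1+|x|)^j$ uniformly in $k$.

*Proof.* See Appendix A.2.

Together, these theorems give exact rates. By an *ensemble* of $N$ chains we mean (1) on $\mathbb R^{Nd}$ with target $\pi^{\otimes N}$, so that the chains may interact through $B$.

**Theorem 3 (Exact rate).** In terms of the eigenvalues for $\pi$, let

$$J=\inf\{j\ge1:\ \kappa\lambda_j\le\min(\lambda_{j+1},2\lambda_1)\},\qquad\inf\emptyset=\infty.$$

1. If $\pi$ is Gaussian, $d\ge2$, and its precision eigenvalues $a_1\le\dots\le a_d$ satisfy $a_2\le2a_1$, then $r(\pi)=\beta_u\bar\lambda_J$.
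2. For every $\pi$ there is $N_0$, depending only on $\pi$, such that $r(\pi^{\otimes N})=\beta_u\bar\lambda_J$ for all $N\ge N_0$.

In both cases a regular schedule attains the rate.

*Proof.* See Appendix A.3.

For a single chain with a general target, the dimension decides whether acceleration is possible.

**Theorem 4 (General targets).**

1. If $d=1$, then $r(\pi)=\beta_u\lambda_1$ for every $\kappa$.
2. If $d\ge2$, there is $\kappa_0(\pi)<\infty$ such that, for $\kappa>\kappa_0(\pi)$, a regular schedule satisfies $t^{-1}\log\|U_t\|\to-\infty$.
3. If $d\ge2$ and $mI\preceq\nabla^2\Psi\preceq LI$ with $m>0$, then $r(\pi)=\infty$ whenever $\kappa>2L/m$.

*Proof.* See Appendix A.4.

**Remark 1.** The KL exponent guaranteed by [1, Theorem 1] is at most $2\beta_u\lambda_1$, as one sees by linearizing the log-Sobolev inequality. Theorem 2 gives a KL exponent of at least $2\beta_u\bar\lambda_K$ whenever $\chi^2(\mu_0|\pi)<\infty$. The speed limit also holds in total variation and KL (Remark 2).

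## 4 Examples

### 4.1 Gaussian targets

For the standard Gaussian with $d\ge2$, Theorem 3 gives

$$r(\pi)=\begin{cases}\beta_u,&\beta_u\le2\beta_l,\\ \infty,&\beta_u>2\beta_l.\end{cases}$$

Dependence on both time and position is necessary. Static schedules have rate at most $\beta_u$. A schedule $B(t)$ acts on linear functions $w\cdot x$ by $\dot w=-B(t)w$, so its rate is also at most $\beta_u$.

For precision eigenvalues $(10,11,14)$, the rate increases in steps:

| $\kappa$ | $(1,\frac{11}{10}]$ | $(\frac{11}{10},\frac{14}{11}]$ | $(\frac{14}{11},\frac{10}{7}]$ | $(\frac{10}{7},\infty)$ |
|---|---|---|---|---|
| $r(\pi)/\beta_u$ | $10$ | $21/2$ | $35/3$ | $\infty$ |

For $a_i=2^{(i-1)/d}$, the rate is infinite exactly when $\kappa>2^{1/d}$. A relative modulation of order $1/d$ is then enough.

### 4.2 Bimodal targets

Suppose that $d=1$ and $\lambda_2\ge2\lambda_1$, as for a deep double well. A single chain has optimal rate $\beta_u\lambda_1$ for all $\kappa$. A large ensemble has the same rate for $\kappa\le2$ and infinite rate for $\kappa>2$.

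## 5 Conclusion

Time-dependent preconditioning can give convergence that no frozen-time inequality detects. For the targets in Theorem 3, the optimal rate is $\beta_u$ times the mean of the eigenvalues below the first gap of ratio at least $\kappa$. It is infinite when there is no such gap.

### 5.1 Limitations and future research

The acceleration is asymptotic and concerns continuous time. The schedules depend on the spectral data of the target and come from an existence argument. We do not bound the time at which the gain begins, and we make no claim about discretizations. The exact rate of a single chain remains open in general, including for Gaussians with $a_2>2a_1$ at intermediate $\kappa$.

## A Postponed proofs

We prove the theorems in order. Four auxiliary lemmas are collected in Appendix A.5.

### A.1 Proof of Theorem 1

Let $P$ be the orthogonal projection onto $H_k=\operatorname{span}(\phi_1,\dots,\phi_k)$. Put $\sigma=\beta_u\lambda_k\le\beta_l\lambda_{k+1}$ and $C=(\sigma-\beta_uA_I)|_{H_k}\succeq0$. Split a solution as $u=v+w$ with $v=Pu$. Since $B$ is symmetric, the mixed terms cancel in

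$$\frac12\frac d{dt}\big(\|v\|^2-\|w\|^2\big)=\mathcal E_B(w,w)-\mathcal E_B(v,v)\ge-\sigma\big(\|v\|^2-\|w\|^2\big)+\langle Cv,v\rangle.$$

Set $X=PU_t|_{H_k}$, $Y=(1-P)U_t|_{H_k}$ and $\Gamma=X^*X-Y^*Y$. Then, for almost every $t$,

$$\dot\Gamma\succeq-2\sigma\Gamma+2X^*CX,\qquad\Gamma(0)=I.$$

Hence $e^{2\sigma t}\Gamma$ is nondecreasing and $0\prec\Gamma\preceq X^*X$. It follows that $X$ is invertible and $X\Gamma^{-1}X^*\succeq I$. Therefore

$$\frac d{dt}\log\det\Gamma\ge-2k\sigma+2\operatorname{tr}(CX\Gamma^{-1}X^*)\ge-2k\sigma+2\operatorname{tr}C=-2k\beta_u\bar\lambda_k.$$

We conclude that $\|U_t\|^{2k}\ge\|X\|^{2k}\ge\det\Gamma\ge e^{-2k\beta_u\bar\lambda_kt}$. ∎

**Remark 2.** Some entry $\langle U_t\phi_j,\phi_i\rangle$ of $X$ has modulus at least $e^{-\beta_u\bar\lambda_kt}/k$ along a sequence $t\to\infty$. Taking $d\mu_0/d\pi$ proportional to either $\phi_j^+$ or $\phi_j^-$ gives the same bound for $\langle u_t,\phi_i\rangle$ along a subsequence, up to a constant. By hypercontractivity, $\phi_i\in L^q(\pi)$ for all finite $q$. Hölder's inequality then gives $|\langle u_t,\phi_i\rangle|\le C_\theta\|u_t\|_{L^1}^\theta\|u_0\|^{1-\theta}$ for each $\theta\in(0,1)$. For this initial law, the total variation exponent is thus at most $\beta_u\bar\lambda_k$. By Pinsker's inequality, the KL exponent is at most $2\beta_u\bar\lambda_k$.

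### A.2 Proof of Theorem 2

A *block* is a schedule on a finite time interval that is smooth in $t$ and equals $\beta_uI$ near both ends. We identify it with its propagator, a compact contraction of $H$. Concatenation gives products, and time reversal gives adjoints.

On $\bigwedge^kH$ we use the inner product $\langle f_1\wedge\dots\wedge f_k,g_1\wedge\dots\wedge g_k\rangle=\det(\langle f_i,g_j\rangle)$. Vectors of the form $f_1\wedge\dots\wedge f_k$ are called *decomposable* and form a closed set. The norm $\|\wedge^kU\|$ is the product of the $k$ largest singular values of $U$.

#### A.2.1 An exact cancellation

**Proposition 1.** If gap $k$ is closable, then for every decomposable $\xi\in\bigwedge^kH$ there is a block $V$ with $\langle\xi,(\wedge^kV)\xi\rangle=0$.

*Proof.* Write $A=A_{B_k}$. Fix $0\le\chi\in C_c^\infty(0,1)$, symmetric about $1/2$, with integral one. For a smooth, compactly supported, symmetric field $G$, the *pulse* $S(G)$ is the time-one propagator of $B_k+\chi(t)G$. It is self-adjoint, and $S(0)=e^{-A}$.

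We allow only fields $G$ in a small ball of a prescribed $C^j$ norm, so that (2) holds. Let $\mathcal P$ be the set of finite products of allowed pulses. For any $G$, Duhamel's formula and Lemma 2 give the norm expansion

$$S(\varepsilon G)=e^{-A}+\varepsilon D+O(\varepsilon^2),\qquad\langle Df,g\rangle=-\int_0^1\chi(t)\,\mathcal E_G\big(e^{-tA}f,e^{-(1-t)A}g\big)\,dt.\tag{4}$$

Let $E$ be the eigenspace of $\lambda_k(B_k)$. Let $H_-$ be the sum of the lower eigenspaces, and let $\omega$ be the wedge of an orthonormal basis of $H_-$. Put $q=k-\dim H_-$. Because the gap is closed, $1\le q<\dim E$. The largest eigenvalue of $\wedge^ke^{-A}$, say $e^{-s_0}$, has eigenspace $\omega\wedge\bigwedge^qE$. Let $\Pi$ be the orthogonal projection onto it.

*Step 1: the action of repeated pulses.* Define $M_G$ on $E$ by $\langle M_Gf,g\rangle=\mathcal E_G(f,g)$, and let $c_G$ be the trace of $\mathcal E_G$ on $H_-$. By (4), the derivative of $e^{s_0}\Pi(\wedge^kS(\varepsilon G))\Pi$ at $\varepsilon=0$ maps $\omega\wedge g_1\wedge\dots\wedge g_q$ to

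$$-c_G\,\omega\wedge g_1\wedge\dots\wedge g_q-\sum_{i=1}^q\omega\wedge g_1\wedge\dots\wedge M_Gg_i\wedge\dots\wedge g_q.$$

By Lemma 4, the operators $(e^{s_0}\wedge^kS(G/n))^n$ are uniformly bounded, and for $z\in\bigwedge^qE$,

$$\big(e^{s_0}\wedge^kS(G/n)\big)^n(\omega\wedge z)\longrightarrow e^{-c_G}\,\omega\wedge(\wedge^qe^{-M_G})z.\tag{5}$$

*Step 2: the matrices $M_G$ generate $\mathfrak{gl}(E)$.* They form a linear space. Let $\mathfrak g$ be the Lie algebra it generates. For $x,v\in\mathbb R^d$, define $w_{x,v}\in E$ by $\langle w_{x,v},f\rangle=v\cdot\nabla f(x)$. Taking $G$ to be $vv^\top$ times a bump concentrating at $x$ shows that $w_{x,v}w_{x,v}^\top\in\mathfrak g$.

Choose a subspace $F\subset E$ of maximal dimension such that $fg^\top\in\mathfrak g$ for all $f,g\in F$. It is nonzero. Suppose that $F\ne E$. By Lemma 3, some $w=w_{x,v}$ has the form $a+b$ with $0\ne a\in F$ and $0\ne b\perp F$. The projection $P_F$ belongs to $\mathfrak g$, and

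$$[P_F,ww^\top]=ab^\top-ba^\top,\qquad[P_F,[P_F,ww^\top]]=ab^\top+ba^\top.$$

Thus $ab^\top$, $ba^\top$ and $bb^\top$ belong to $\mathfrak g$. For $f\in F$,

$$[fa^\top,ab^\top]=\|a\|^2fb^\top,\qquad[ba^\top,af^\top]=\|a\|^2bf^\top.$$

So $F+\mathbb Rb$ has the same property as $F$, a contradiction. Hence $\mathfrak g=\mathfrak{gl}(E)$.

The one-parameter groups $e^{tM_G}$ generate the connected Lie subgroup with Lie algebra $\mathfrak g$. Every matrix of positive determinant is therefore a finite product of matrices $e^{-M_G}$.

Now let $\zeta=\omega\wedge g_1\wedge\dots\wedge g_q$ with orthonormal $g_i\in E$. Since $q<\dim E$, there is a unit vector $g_{q+1}\in E$ orthogonal to them. The map that negates $g_1$ and $g_{q+1}$ and fixes their orthogonal complement has determinant one. Applying (5) to its factors yields

$$\langle\zeta,(\wedge^kV_0)\zeta\rangle<0\qquad\text{for some }V_0\in\mathcal P.\tag{6}$$

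*Step 3: reaching such a vector $\zeta$.* Let $\xi'\ne0$ be decomposable, and let $Z$ be the closure of $\{c(\wedge^kW)\xi':c\in\mathbb R,\ W\in\mathcal P\}$. This set consists of decomposable vectors and is invariant under pulses.

Let $e^{-s}$ be the largest eigenvalue of $\wedge^ke^{-A}$ whose eigenspace is not orthogonal to $Z$. For a suitable $z\in Z$, the limit

$$\zeta=\lim_{n\to\infty}e^{ns}(\wedge^ke^{-nA})z$$

is a nonzero eigenvector in $Z$. Its $k$-plane is invariant under $e^{-A}$. After scaling, $\zeta=f_1\wedge\dots\wedge f_k$ with orthonormal eigenfunctions of $A$, listed by increasing eigenvalue.

Suppose that an eigenfunction $f$, orthogonal to this plane, has a smaller eigenvalue than $f_k$. Then $\zeta'=f_1\wedge\dots\wedge f_{k-1}\wedge f$ is orthogonal to $Z$, by the choice of $s$. However, (4) gives

$$\langle\zeta',(\wedge^kS(\varepsilon G))\zeta\rangle=-c\,\varepsilon\,\mathcal E_G(f_k,f)+O(\varepsilon^2),\qquad c>0.$$

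By Lemma 3 we can choose $G$ with $\mathcal E_G(f_k,f)\ne0$, a contradiction. So the plane contains all eigenspaces below the eigenvalue of $f_k$, and $\zeta$ has the form required in (6).

*Step 4: conclusion.* Let $W_0$ be the propagator of a fixed smooth convex interpolation from $\beta_uI$ to $B_k$, constant near its ends. Put $\xi'=(\wedge^kW_0)\xi$. If $\xi'=0$, take $V=W_0^*W_0$.

Otherwise, Step 3 and (6) give $W\in\mathcal P$ such that

$$\langle\xi',\wedge^k(W^*V_0W)\xi'\rangle<0.$$

Multiply every field $G$ in this product by $\theta\in[0,1]$, and call the result $V^\theta$. The pairing is continuous in $\theta$ by Lemma 2. It is positive at $\theta=0$, where $V^0$ is a power of $e^{-A}$. Hence it vanishes at some $\theta$, and $V=W_0^*V^\theta W_0$ is the required block. ∎

#### A.2.2 Equalizing the decay rates

First let $K$ be finite. Call $(c_1,\dots,c_K)$ *achievable* if, for every $\eta>0$, some block $U$ of length $T>0$ satisfies

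$$\|\wedge^jU\|\le e^{-(c_j-\eta)T},\qquad1\le j\le K.$$

Set $c_0=0$. Achievable vectors form a closed set. The constant schedule $\beta_uI$ achieves $c_j=\beta_uj\bar\lambda_j$.

We claim that, for $1\le k<K$, replacing $c_k$ by $(c_{k-1}+c_{k+1})/2$ preserves achievability. Replacing $U$ by $U^*U$ and $T$ by $2T$, we may assume that $U$ is self-adjoint, with eigenvalues $s_1\ge s_2\ge\dots\ge0$. Let $\xi$ be the wedge of its first $k$ eigenvectors, and put $\sigma_j=s_1\cdots s_j$, with $\sigma_0=1$. Then

$$\wedge^kU^n=\sigma_k^n\,\xi\xi^\top+R_n,\qquad\|R_n\|\le(\sigma_{k-1}s_{k+1})^n.$$

Take $V$ from Proposition 1. It does not depend on $n$. The leading term cancels in $\wedge^k(U^nVU^n)$, so

$$\|\wedge^k(U^nVU^n)\|\le2\sigma_k^n(\sigma_{k-1}s_{k+1})^n=2(\sigma_{k-1}\sigma_{k+1})^n.$$

For every $j$ we also have $\|\wedge^j(U^nVU^n)\|\le\sigma_j^{2n}$. This block has length $2nT+O(1)$, so taking $n$ large proves the claim.

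Apply the updates $c_k\leftarrow\max\{c_k,(c_{k-1}+c_{k+1})/2\}$ cyclically for $k=1,\dots,K-1$. The entries are nondecreasing under the updates and stay at most $c_K$. They converge to an achievable concave sequence, for which $c_1\ge c_K/K=\beta_u\bar\lambda_K$.

For finite or infinite $K$, we thus obtain positive numbers $r_j\uparrow\beta_u\bar\lambda_K$ and blocks of lengths $T_j$ with norms at most $e^{-r_jT_j}$. In stage $j$, repeat the $j$-th block $n_j$ times, where

$$n_jT_j\ge j\Big(T_{j+1}+\sum_{i<j}n_iT_i\Big).$$

At any time $t$ in stage $j+1$, completed blocks from stages $j$ and $j+1$ occupy at least a fraction $j/(j+1)$ of $[0,t]$. Hence $\|U_t\|\le\exp(-\frac j{j+1}r_jt)$, which gives the asserted rate.

For regularity, use only pulses with $\|G\|_{C^j}\le1$ in stage $j$. Each stage involves finitely many distinct pulses, so their derivatives of each order are bounded uniformly in time. The remaining terms are constants, the fields $B_k$, and the fixed interpolations. ∎

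### A.3 Proof of Theorem 3

Consider a product target $\pi_1\otimes\dots\otimes\pi_N$ and the constant matrices $\operatorname{diag}(b_1I,\dots,b_NI)$ with $b\in(\beta_l,\beta_u)^N$. With $\lambda_0=0$, the eigenvalues are

$$\Lambda_\alpha(b)=\sum_ib_i\lambda_{\alpha_i}^{(i)},\qquad\alpha\in\mathbb N_0^N\setminus\{0\},$$

where $\lambda^{(i)}_j$ belongs to $\pi_i$. Write $\Lambda_\alpha=\Lambda_\alpha(1,\dots,1)$.

Suppose that none of these matrices closes gap $k$. The set $\mathcal I$ of indices of the $k$ smallest eigenvalues is then locally constant in $b$, and hence constant. Thus

$$\Lambda_\alpha(b)<\Lambda_{\alpha'}(b)\qquad\text{for all }\alpha\in\mathcal I,\ \alpha'\notin\mathcal I\text{ and all }b.\tag{7}$$

Taking equal $b_i$ shows that $\mathcal I$ is a sublevel set of $\Lambda_\alpha$. If $\alpha\in\mathcal I$ and $\alpha'\notin\mathcal I$ have disjoint supports, (7) also gives

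$$\kappa\Lambda_\alpha\le\Lambda_{\alpha'}.\tag{8}$$

We derive a contradiction for every gap needed in Theorem 2. Since the closing matrices are constant, the resulting schedules are regular.

**Gaussians.** After a rotation and translation, $\Lambda_\alpha(b)=\sum_ia_ib_i\alpha_i$.

If $J<\infty$, Theorem 1 gives $r(\pi)\le\beta_u\bar\lambda_J$. Since $\lambda_J<2a_1$, we have $\lambda_j=a_j$ for $j\le J$. For $k<J$, the set $\mathcal I$ would be $\{e_1,\dots,e_k\}$. Then (8) gives $\kappa a_k\le a_{k+1}<2a_1$, contrary to the minimality of $J$.

If $J=\infty$, let $q\ge2$ be the number of indices $i$ with $a_i\le2a_1$. The first $q+1$ eigenvalues are $a_1,\dots,a_q,2a_1$. Hence $a_{i+1}<\kappa a_i$ for $i<q$, and $2a_1<\kappa a_q$. Each of the moves

$$\alpha\mapsto\alpha-e_i+e_{i+1}\quad(i<q,\ \alpha_i>0),\qquad\alpha\mapsto\alpha-e_q+2e_1\quad(\alpha_q>0)$$

lowers $\Lambda_\alpha(b)$ for some $b$. By (7), these moves preserve $\mathcal I$. Starting from $e_1\in\mathcal I$, they produce infinitely many indices, although $\mathcal I$ is finite.

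**Ensembles.** Let $J<\infty$ and $N\ge2$. The first $NJ$ eigenvalues for $\pi^{\otimes N}$ are $\lambda_1,\dots,\lambda_J$, each repeated $N$ times. The next one is $\min(\lambda_{J+1},2\lambda_1)\ge\kappa\lambda_J$, so Theorem 1 gives the upper bound. A gap $k<NJ$ that is never closed must separate $\lambda_j$ from $\lambda_{j+1}$ for some $j<J$. Realize these two eigenvalues in different factors. Then (8) contradicts the minimality of $J$.

The case $J=\infty$ means that

$$\kappa>\rho:=\max_j\frac{\min(\lambda_{j+1},2\lambda_1)}{\lambda_j}\in(1,2].$$

Choose a power of two $q$ with $1+1/q\le\rho$, and an integer $n\ge q\sup_j\lambda_{j+1}/\lambda_j$. The supremum is finite by Lemma 1. Put $N_0=2n$ and

$$F=\{i\lambda_j:1\le i\le n,\ j\ge1\}.$$

Consecutive elements of $F$ have ratio at most $\rho$. On $[\lambda_1,q\lambda_1]$, this follows from the definition of $\rho$ by multiplying by powers of two. On $[q\lambda_j,q\lambda_{j+1}]$, it follows by using $i\lambda_j$ with $q\le i\le n$.

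Now choose consecutive elements $y<y'$ of $F$ with $y\le\max_{\alpha\in\mathcal I}\Lambda_\alpha<y'$. For $N\ge2n$, they are realized by indices $\alpha\in\mathcal I$ and $\alpha'\notin\mathcal I$ with disjoint supports. Since $y'\le\rho y<\kappa y$, this contradicts (8). ∎

### A.4 Proof of Theorem 4

#### A.4.1 Dimension one

We first show that $U_t$ preserves nondecreasing functions. Let $B$ be static and $f\in H$ nondecreasing, and solve $u+\tau A_Bu=f$ with $\tau>0$. The flux $\varphi=pBu'$ satisfies $\tau\varphi'=p(u-f)$. Both $\varphi$ and $\varphi'$ are integrable, so $\varphi$ vanishes at $\pm\infty$.

On a component of $\{\varphi<0\}$, the function $u-f$ decreases. Thus $\varphi'$ can change sign there only from positive to negative. As $\varphi$ vanishes at both ends, it is nonnegative on the component, which is absurd. Hence $u'\ge0$.

The property passes from resolvents to semigroups, and so to schedules that are piecewise constant in time. Every schedule is the almost everywhere limit of its dyadic time averages. Lemma 2 and dominated convergence give the general case.

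We may choose $\phi_1$ nondecreasing, because a primitive of $|\phi_1'|$ has the same energy and at least the same variance. For $u_t=U_t\phi_1$,

$$\frac d{dt}\langle u_t,\phi_1\rangle=-\int Bu_t'\phi_1'\,d\pi\ge-\beta_u\int u_t'\phi_1'\,d\pi=-\beta_u\lambda_1\langle u_t,\phi_1\rangle.$$

Thus $\|U_t\|\ge e^{-\beta_u\lambda_1t}$, with equality for $B\equiv\beta_u$. This proves part 1.

#### A.4.2 Closing the first gap

Let $d\ge2$. Suppose that $\lambda_1(B)$ is simple for every constant positive definite matrix $B$. These matrices form a convex set, so a unit first eigenfunction $\phi_B$ can be chosen continuously.

For $|v|=1$ and $0<\varepsilon<1$, put $B_{v,\varepsilon}=I-(1-\varepsilon)vv^\top$. The function

$$v\mapsto\int(x\cdot v)\,\phi_{B_{v,\varepsilon}}\,d\pi$$

is odd on a connected sphere, so it vanishes at some $v_\varepsilon$. Denote the corresponding eigenfunction by $\psi_\varepsilon$ and its eigenvalue by $\varepsilon\nu_\varepsilon$.

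Testing with $x\cdot v_\varepsilon$ shows that $\nu_\varepsilon$ is bounded. Moreover, $\int|\nabla\psi_\varepsilon|^2d\pi\le\nu_\varepsilon$, and the derivatives orthogonal to $v_\varepsilon$ contribute at most $\varepsilon\nu_\varepsilon$. By Lemma 1, along a sequence $\varepsilon\to0$,

$$v_\varepsilon\to v,\qquad\nu_\varepsilon\to\nu>0,\qquad\psi_\varepsilon\to g(x\cdot v)\quad\text{in }H\text{ and weakly in }H^1.$$

Under the law $\pi_v$ of $x\cdot v$, the function $g$ has variance one, satisfies $\int g'^2d\pi_v\le\nu$, and is uncorrelated with the identity. It is therefore not monotone. A primitive of $|g'|$ then has variance greater than one.

Approximate $|g'|$ in $L^2(\pi_v)$ by continuous compactly supported functions. The density of $\pi_v$ is locally bounded below, so the primitives converge locally uniformly. By Fatou's lemma, one of these primitives $\gamma$ satisfies $\int\gamma'^2d\pi_v<\nu\operatorname{Var}_{\pi_v}\gamma$. But testing with $\gamma(x\cdot v_\varepsilon)$ and letting $\varepsilon\to0$ gives the opposite inequality.

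Thus some constant matrix has $\lambda_1=\lambda_2$. Gap 1 is closable once $\kappa$ exceeds its condition number.

#### A.4.3 Closing all other gaps at a bounded ratio

We create slow modes by surrounding small balls with walls of low diffusivity, and then exchange these balls in pairs. Constants $c,C>0$ below depend only on $\pi$.

*One trap.* Write $D_R=\{|x|<R\}$ and let $0<h\le1/4$. Choose a smooth radial function $b_h$ with values in $[h^2,1]$, such that $b_h=h^2$ on $D_{1+h}\setminus D_1$ and $b_h=1$ outside $D_{1+2h}\setminus D_{1-h}$. Let $g_h$ equal one on $D_1$ and decrease linearly in $|x|$ to zero at radius $1+h$. Then

$$\int b_h|\nabla g_h|^2dx\le Ch\int g_h^2\,dx.\tag{9}$$

Suppose that $f$ has the same Lebesgue mean $\bar f$ on $D_{1/2}$ and on $D_3\setminus D_2$. Then

$$\int_{D_3}|f-\bar f|^2dx\le C\int_{D_3}b_h|\nabla f|^2dx.$$

On $D_{1-h}$ and on the annulus $D_3\setminus D_{1+2h}$, which is connected since $d\ge2$, this is Poincaré's inequality. On the remaining shell, compare $f$ with its value at distance $3h$ further out along the radius. The integral of the squared difference is at most $Ch^2\int_{D_3}|\nabla f|^2$, and $h^2\le b_h$.

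Fix a cutoff $\vartheta$ equal to zero on $D_2$ and to one near $\partial D_3$. The function $\tilde f=\bar f+\vartheta(f-\bar f)$ agrees with $f$ near $\partial D_3$, and

$$\int_{D_3}\big(|\nabla\tilde f|^2+|f-\tilde f|^2\big)dx\le C\int_{D_3}b_h|\nabla f|^2dx.\tag{10}$$

*Many traps.* Given $k\ge2$, set

$$n=\Big\lfloor\frac{k+1}3\Big\rfloor,\qquad M=k-n+1\ge2n,\qquad\ell=k^{-1/(2d)}.$$

The region $\{1/\ell\le|x|\le C/\ell\}$ contains $k$ disjoint balls of radius $6\ell$. In each of $n$ of these balls, put two copies of the trap, scaled by $\ell$, at antipodal points at distance $3\ell$ from the center. Put a single trap in each of $M-2n$ further balls.

Rotate the $i$-th pair in a fixed plane through a fraction $\theta_i$ of a half-turn. Extending by one outside the traps gives a scalar field $b^\theta$, continuous in the supremum norm in $\theta\in\mathbb T^n=(\mathbb R/\mathbb Z)^n$. Since $|\nabla\Psi|\le C/\ell$ in this region, $p$ varies by a bounded factor on each ball. The scaled versions of (9) and (10) therefore hold with $d\pi$ in place of $dx$.

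Let $F^\theta\subset H$ be spanned by the $M$ scaled copies of $g_h$, with their means subtracted. The outer annuli of the traps have mass at least $c$ times that of the supports of these copies. The union of the supports thus has mass at most $1-c$, and every linear combination $g$ of the copies satisfies $\operatorname{Var}_\pi g\ge c\int g^2d\pi$. By (9),

$$\mathcal E_{b^\theta I}(f,f)\le Ch\ell^{-2}\|f\|^2,\qquad f\in F^\theta.\tag{11}$$

Next, impose on $f\in H^1$ the equality of means in each trap. This is $M$ linear conditions. Let $\tilde f$ be the function modified in all traps, and impose the $n-1$ further conditions $\tilde f\perp\phi_1,\dots,\phi_{n-1}$. By (10),

$$\|f\|^2\le2\int|f-\tilde f|^2d\pi+2\operatorname{Var}_\pi\tilde f\le C(\ell^2+\lambda_n^{-1})\,\mathcal E_{b^\theta I}(f,f).$$

Lemma 1 gives $\lambda_n\ge c\ell^{-2}$. We have imposed $k$ conditions, so the min–max principle yields

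$$\lambda_{k+1}(b^\theta I)\ge c\ell^{-2}.\tag{12}$$

Fix $h$, independently of $k$, so that the constant in (11) is smaller than the bound in (12).

*The obstruction.* Suppose that gap $k$ is open for all the fields $(1-s+sb^\theta)I$ with $s\in[0,1]$. The first $k$ eigenfunctions then span a vector bundle over $[0,1]\times\mathbb T^n$. It is constant at $s=0$, so its restriction $\mathcal H$ to $s=1$ is trivial.

By (11) and (12), orthogonal projection embeds $F=(F^\theta)$ in $\mathcal H$. Thus $\mathcal H\cong F\oplus F'$, where $F'$ has rank $k-M=n-1$.

A half-turn fixes the sum of the two functions in a pair and negates their difference. Hence $F$ is the sum of a trivial bundle and $n$ Möbius line bundles, one for each circle. Its total Stiefel–Whitney class is $\prod_i(1+y_i)$, where the $y_i$ are the standard generators of $H^1(\mathbb T^n;\mathbb Z/2)$. Since $y_i^2=0$, the Whitney product formula gives

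$$w(F')=w(F)^{-1}=\prod_{i=1}^n(1+y_i).$$

Its term of degree $n$ is $y_1\cdots y_n\ne0$. This is impossible for a bundle of rank $n-1$.

So one of these fields closes gap $k$, and a constant multiple of it satisfies Definition 1 whenever $\kappa>h^{-2}$. Its derivatives of order $j\ge1$ are bounded by $C_j\ell^{-j}$ and supported where $|x|\ge1/\ell$. Together with Appendix A.4.2 and Theorem 2, this proves part 2.

#### A.4.4 Strongly log-concave targets

Let $T$ be the Brenier map from the standard Gaussian to $\pi$. Caffarelli's theorem [18] states that the Brenier map from $e^{-V}dx$ to $e^{-W}dx$ is $\sqrt{a/b}$-Lipschitz if $\nabla^2V\preceq aI$ and $\nabla^2W\succeq bI\succ0$. Between positive, locally $C^{1,\alpha}$ densities on $\mathbb R^d$, the map is a $C^2$ diffeomorphism [19]. Applying the first result in both directions gives

$$L^{-1/2}I\preceq\nabla T\preceq m^{-1/2}I.$$

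If $\kappa>2L/m$, Appendix A.3 shows that each Gaussian gap is closed by a diagonal matrix $D$ with entries in $(L\beta_l,m\beta_u)$. The $C^1$ field $B=(\nabla T\,D\,\nabla T)\circ T^{-1}$ satisfies the bounds of Definition 1. The unitary map $f\mapsto f\circ T$ identifies $\mathcal E_B$ with the Gaussian form of $D$. Hence every gap for $\pi$ is closable, and Theorem 2 proves part 3. ∎

### A.5 Auxiliary results

**Lemma 1.** The embedding $H^1\subset H$ is compact, and $ck^{1/d}\le\lambda_k\le Ck^{1/d}$ for constants $c,C>0$.

*Proof.* By Herbst's argument, $\int e^{c|x|^2}d\pi<\infty$ for some $c>0$. The entropy inequality and the log-Sobolev inequality give

$$c\int|x|^2f^2d\pi\le\operatorname{Ent}_\pi(f^2)+\|f\|^2\log\int e^{c|x|^2}d\pi\le C\|f\|_{H^1(\pi)}^2.$$

For $g=f\sqrt p$ we have $\nabla g=\sqrt p\,\nabla f-\frac12g\nabla\Psi$. Since $|\nabla\Psi|\le C(1+|x|)$, it follows that

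$$\|f\|_{H^1(\pi)}^2\asymp\int\big(|\nabla g|^2+(1+|x|^2)g^2\big)dx.$$

Comparison with the harmonic oscillator gives compactness and $1+\lambda_k\asymp k^{1/d}$. Poincaré's inequality gives $\lambda_1>0$. ∎

**Lemma 2.** Let $u,\tilde u$ solve (3) for schedules $B,\tilde B$ with the same initial value, and let $w=\tilde u-u$. Then $2\beta_l\int_0^t\|\nabla u_s\|^2ds\le\|u_0\|^2$ and

$$\|w_t\|^2+\beta_l\int_0^t\|\nabla w_s\|^2ds\le\frac1{\beta_l}\int_0^t\|(\tilde B-B)\nabla u_s\|^2ds.$$

*Proof.* The first bound follows from the energy identity. For the second, apply Young's inequality to $\frac12\frac d{dt}\|w\|^2=-\mathcal E_{\tilde B}(w,w)-\mathcal E_{\tilde B-B}(u,w)$. ∎

**Lemma 3.** Let $B(x)$ be locally Lipschitz and satisfy (2), and let $f,g\in H$ be nonzero eigenfunctions of $A_B$. Then $f,g\in C^1$, and $(v\cdot\nabla f(x))(v\cdot\nabla g(x))\ne0$ for some $x,v\in\mathbb R^d$.

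*Proof.* Interior elliptic regularity gives $f,g\in C^1$. Since $f$ is not constant, $\nabla f\ne0$ throughout some ball. If $\nabla g$ vanished on that ball, the eigenvalue equation would give $g=0$ there.

We use unique continuation [20]. A solution of $\operatorname{div}(a\nabla g)+cg=0$ on $\mathbb R^d$, with $a$ locally Lipschitz, symmetric and positive definite and $c$ locally bounded, is zero if it vanishes on a ball. This would give $g=0$. Hence both gradients are nonzero at some point, and we choose $v$ orthogonal to neither. ∎

**Lemma 4.** Let $\Pi$ be an orthogonal projection, and let $R,D$ be bounded operators with $\Pi R=R\Pi=0$ and $\|R\|<1$. If $T_n=\Pi+R+D/n+O(n^{-2})$, then $\sup_n\|T_n^n\|<\infty$ and $T_n^n\Pi\to e^{\Pi D\Pi}\Pi$ in norm.

*Proof.* The bound $\|T_n\|\le1+O(1/n)$ controls all powers up to $n$. Put $Y_n=\Pi+\frac1n(1-R)^{-1}(1-\Pi)D\Pi$. Direct multiplication gives

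$$T_nY_n=Y_n(1+\Pi D\Pi/n)+O(n^{-2}).$$

Iterating yields $T_n^nY_n=Y_n(1+\Pi D\Pi/n)^n+O(1/n)$. Since $Y_n\to\Pi$, the claim follows. ∎
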